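\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tL}{\widetilde L}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Resonances and antiresonances in Markov approximations of spiking neuronal networks with unbounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The resonances of a spiking network locate the poles of its linear response. When memory is unbounded, it is natural to compute them as eigenvalues of the Markov chain obtained by cutting the memory at a large depth. This is known to work outside a disc whose radius is the rate at which memory fades. We study the inside of this disc. For the mean-field gIF model, when the slowest component of the synaptic kernel is an invertible matrix, we find the limit of the spectrum in an annulus just inside the disc. Eigenvalues appear at the nontrivial zeros of the determinant of the susceptibility and disappear at its poles, so that truncation exchanges resonances for antiresonances. We also show that one can go further by drawing the memory depth at random from an explicit law. For every network with analytic firing probabilities and a finite-dimensional state evolving by analytic contractions, the eigenvalues of the resulting stochastic matrices converge to the resonances outside an explicit countable union of radial segments, with multiplicities and at arbitrarily small modulus. This class contains the spike train chains of the discrete time leaky Integrate-and-Fire model and of the gIF model with noisy reset.
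\end{abstract}

\section{Introduction}

A network of neurons does not respond equally to all temporal frequencies. When a weak stimulus $S(n)$ is added to the inputs of $N$ neurons, the vector of their firing probabilities changes, to first order, by
\begin{equation}\label{eq:conv}
\delta r(n)=\sum_{t\ge0}\chi_t\,S(n-t).
\end{equation}
The matrix $\chi(z)=\sum_t\chi_tz^t$ is the \textit{susceptibility}. A pole of $\chi$ at $z=1/\lambda$ signals a \textit{resonance}, a damped mode with frequency $\arg\lambda$. A zero of $\det\chi$ signals an \textit{antiresonance}, a complex frequency at which some pattern of stimulation produces no response. The role of resonances in neuronal networks is reviewed in \cite{Ce19}.

Cessac, Ampuero and Cofr\'e \cite{CAC} derived relations of the form \eqref{eq:conv} for spike trains with unbounded memory, and applied them to the generalized Integrate-and-Fire (gIF) model of \cite{RD}. To obtain resonances, they cut the memory at a depth $D$ and take the eigenvalues of the transition matrix \cite[section 3.3]{CAC}. This changes the transition probabilities by $O(\gamma^D)$, where $\gamma<1$ is the rate at which memory fades. However, the matrix has size $2^{ND}$ and is far from normal, so a small error need not have a small effect on its spectrum. Three questions arise.

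\begin{enumerate}[(i)]
\item \textbf{The network.} What are its resonances before any approximation?
\item \textbf{The truncated chain.} To what do its eigenvalues converge as $D\to\infty$?
\item \textbf{Other chains.} Can another Markov approximation, on the same spike blocks, recover more resonances?
\end{enumerate}

Ruelle's theory of analytic transfer operators \cite{Ru} answers (i). For (ii) and (iii), the convergence theorems that we know stop at the essential spectral radius.

\paragraph{Outside the essential spectrum.}
The eigenvalues of the truncated chains converge to the resonances in $|\lambda|>\gamma$. This follows from the theory of transfer operators on H\"older functions \cite{Po,PP}; see \cite{BIS,KL} for related stability theorems. On these spaces a whole disc is filled with spectrum, and perturbation theory gives no information inside it. Smaller resonances can be reached with smooth wavelets \cite{BH} or polynomial interpolation \cite{BS}, but the resulting matrices are not Markov chains on spike blocks.

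\paragraph{Inside the disc, with a fixed depth ((i) $\to$ (ii)).}
Clouds of eigenvalues are observed numerically in Markov discretizations of chaotic maps \cite{ES}. In linear problems, accumulation on curves is understood: examples are graphs with long edges \cite{DI} and equations with a long delay \cite{LWY}, and the underlying mechanism is that of \cite{BKW}. We reduce the nonlinear spiking problem to this mechanism, for the mean-field gIF model of \cite{CAC} with an invertible slowest synaptic component $W_0$. In a region $|\lambda|>\gamma\kappa$, with an explicit $\kappa<1$, the eigenvalues $\lambda=1/z$ are governed by the $N\times N$ equation
\begin{equation}\label{eq:char}
\det\Big(I+\frac{(\gamma z)^{D+1}}{1-\gamma z}\,\chi(z)W_0\Big)\approx0,
\end{equation}
where $\chi$ is the \textit{exact} susceptibility. About $ND$ eigenvalues gather on the circle $|\lambda|=\gamma$. For $\gamma\kappa<|\lambda|<\gamma$, the nontrivial zeros of $\det\chi$ create eigenvalues and its poles remove them (Theorem \ref{th:anti}). This is the root locus phenomenon of feedback control, with $(\gamma z)^D$ as the gain.

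\paragraph{Inside the disc, with a random depth ((i) $\to$ (iii)).}
Suppose instead that at each step the chain draws a depth $p\le D$ and uses the transition probabilities truncated at $p$. We give a law for $p$, independent of the network, for which the excluded disc is replaced by countably many radial segments. Off these segments every resonance is recovered and no other limit appears (Theorem \ref{th:main} and Corollary \ref{cor:prob}). This holds for all analytic networks in the sense of section \ref{sec:def}. Random memory depths were used by Kalikow \cite{Ka} to represent chains exactly, and our law comes from Lindel\"of's method for summing divergent series \cite{Ha}. Moving essential spectrum to uncover resonances is the idea of complex scaling \cite{AC}. Our main step is to construct a space on which the Markov approximations converge in operator norm and which has very little spectrum besides the resonances.

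\medskip
Section \ref{sec:back} recalls the models and their transfer operators. Section \ref{sec:gen} proves the general result on random depths. Section \ref{sec:mf} treats the fixed depth in the mean-field gIF model, and section \ref{sec:weak} shows both effects in networks of one or two neurons.

\section{Chains with unbounded memory, transfer operators and resonances}\label{sec:back}

This section fixes notation and collects standard facts. Eigenvalues are always counted with algebraic multiplicity.

\subsection{Spike trains and network state}\label{sec:def}

A spiking pattern is an element of $\cA=\{0,1\}^N$. A past is a sequence $\omega=(\omega_1,\omega_2,\dots)$, where $\omega_p\in\cA$ is the pattern emitted $p$ steps ago.

\medskip\noindent\textbf{Definition.} An \textit{analytic network} consists of a bounded convex open set $\cO\subset\C^d$, holomorphic maps $T_a:\cO\to\cO$ and bounded holomorphic functions $P_a$ on $\cO$, for $a\in\cA$, with two properties.
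\begin{enumerate}[(a)]
\item The sets $T_a(\cO)$ lie in a compact set $\cO'\subset\cO$, and $\|T_a'(x)\|\le\gamma$ for some norm on $\C^d$ and some $\gamma\in(0,1)$.
\item We have $\sum_aP_a=1$, and $P_a(x(\omega))>0$ for every past. Here $x_*$ is the fixed point of $T_0$ and
\[
x^{(p)}(\omega)=T_{\omega_1}\circ\dots\circ T_{\omega_p}(x_*),\qquad x(\omega)=\lim_{p\to\infty}x^{(p)}(\omega).
\]
\end{enumerate}

In state $x$ the network emits $a$ with probability $P_a(x)$ and moves to $T_ax$. The spike train is the chain with transition probabilities $P_a(x(\omega))$. The point $x^{(p)}(\omega)$ is the state obtained by erasing all spikes older than $p$ steps.

\subsection{Integrate-and-Fire models}

Let $\Pi$ be the tail of the standard Gaussian law. In the chains of \cite[sections 4.4 and 5]{CAC}, neurons fire independently given the past, with probabilities $\Pi((\theta-V_k)/\sqrt{\varsigma_k})$. Here $V_k$ is the deterministic part of the voltage and $\varsigma_k$ is the variance of the integrated noise. In the discrete time leaky Integrate-and-Fire (LIF) model, $T_a$ is
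\[
V_k\mapsto(1-a_k)\gamma V_k+\sum_jW_{kj}a_j+I_0,\qquad
\varsigma_k\mapsto(1-a_k)\gamma^2\varsigma_k+\sigma_B^2.
\]
In the gIF model the state also contains the synaptic traces $\alpha_{kj}\mapsto e^{-1/\tau_{kj}}\alpha_{kj}+a_j$. Integrating the voltage over one bin gives
\[
V_k\mapsto(1-a_k)\big(e_k(\alpha)V_k+b_k(\alpha)\big),\qquad
\varsigma_k\mapsto(1-a_k)\big(e_k(\alpha)^2\varsigma_k+c_k(\alpha)\big)+a_k\sigma_R^2.
\]
The functions $e_k,b_k,c_k$ are entire, with $0<e_k<1$ and $c_k>0$ for $\alpha\ge0$. As in \cite{Ce11}, we take a reset variance $\sigma_R^2>0$.

In both models the $T_a$ preserve a compact real box on which $\varsigma_k>0$. There the Jacobians are block triangular with contracting diagonal blocks. They are therefore contractions for a maximum norm that gives the traces a large weight. Taking for $\cO$ a small complex neighbourhood of the box in this norm, we obtain analytic networks.

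\subsection{Resonances}\label{sec:res}

Let $\cH=H^\infty(\cO)$ be the space of bounded holomorphic functions. The transfer operator
\[
\cL h=\sum_aP_a\cdot h\circ T_a
\]
is compact on $\cH$ by Montel's theorem. Its nonzero eigenvalues are the \textit{resonances}. We write $m(\lambda)$ for the multiplicity of $\lambda\ne0$, which is zero if $\lambda$ is not a resonance. The conditional expectation of a finite-range observable, taken sufficiently many steps earlier, has the form $h(x(\omega))$ with $h\in\cH$. Hence the correlations in the linear response formula of \cite{CAC} have meromorphic generating functions, with poles only at reciprocals of resonances.

Let $\mu$ be the stationary law of $x(\omega)$. By the Ruelle--Perron--Frobenius theorem \cite{PP}, $\cL^nh\to\mu(h)$ uniformly on the set of states $x(\omega)$. After $i$ steps any point of $\cO$ is within $C\gamma^i$ of this set, on which $\sum_a|P_a|=1$. The weights in $\cL^n$ thus have absolute sum at most $\prod_i(1+C\gamma^i)<\infty$, and
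\[
\|\cL^nh\|\le C\sup_\omega|h(x(\omega))|+C\gamma^n\|h\|.
\]
It follows that $\cL^nh\to\mu(h)$ in $\cH$. So $\lambda_1=1$ is simple and the next resonance satisfies $|\lambda_2|<1$.

We also need transfer operators on tensors. For $j\ge1$, let $\cL_j$ act on bounded holomorphic fields $\xi$ of $j$-linear forms on $\C^d$ by
\[
(\cL_j\xi)(x)[v_1,\dots,v_j]=\sum_aP_a(x)\,\xi(T_ax)[T_a'(x)v_1,\dots,T_a'(x)v_j].
\]
This operator is compact and has norm at most $C\gamma^j$. Let $\Lambda_j$ be its spectrum. The set $\Lambda=\bigcup_{j\ge1}\Lambda_j$ is countable and can accumulate only at $0$.

\subsection{Markov approximations}

Given numbers $\eta_1,\dots,\eta_D$ with sum $1$, put $\hat\eta(z)=\sum_p\eta_pz^p$. For $\omega\in\cA^D$, define
\begin{equation}\label{eq:Leta}
P^\eta(a\,|\,\omega)=\sum_{p=1}^D\eta_p\,P_a\big(x^{(p)}(\omega)\big),\qquad
L_\eta\phi(\omega)=\sum_aP^\eta(a\,|\,\omega)\,\phi(a\omega),
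\end{equation}
where $a\omega=(a,\omega_1,\dots,\omega_{D-1})$. If $\eta$ is a probability vector, $L_\eta$ is the stochastic matrix of the chain whose depth is drawn from $\eta$ at each step. The usual truncation, with all the mass at $p=D$, is denoted by $L_D$.

For a sequence of matrices, we say that \textit{exactly $n$ eigenvalues converge to $\lambda$} if every sufficiently small disc centred at $\lambda$ eventually contains exactly $n$ eigenvalues.

\section{Resonances from Markov chains with a random memory depth}\label{sec:gen}

We consider an analytic network and allow the $\eta_p$ to be complex. Let $K$ be a compact subset of the closed unit disc containing $0$ and $1$. Writing $K^j$ for the set of products of $j$ elements of $K$, we define the compact set
\begin{equation}\label{eq:shadow}
\Sigma(K)=\bigcup_{j\ge1}K^j\Lambda_j.
\end{equation}
Our goal is to show that the eigenvalues of $L_\eta$ converge to the resonances off $\Sigma(K)$ whenever $\hat\eta(1/\zeta)\to0$ locally uniformly off $K$.

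Fix a compact set $Q$, disjoint from $\Sigma(K)$, with no resonance on its boundary. Note that $0\notin Q$. Constants in this section do not depend on $D$ or $\eta$.

\subsection{One state space for all approximations}

We enlarge the state so that it records the truncation errors at all depths. To make their evolution affine, we represent a point $x$ by the functional $\delta_x\in\cH^*$, as in \cite{Mu}.

Let $G\subset\cH^*$ be the closed span of the differences $\delta_x-\delta_{x'}$. The push-forward $T_{a*}$, adjoint of $h\mapsto h\circ T_a$, is compact and preserves $G$. On $G$ it has norm at most $\vartheta$, for some $\vartheta\in(0,1)$. Indeed, it is enough that every $h$ with $\|h\|\le1$ be within $\vartheta$ of a constant on $\cO'$. If no such $\vartheta$ existed, Montel's theorem would give $h$ with $\|h\|\le1$ and $\inf_c\max_{\cO'}|h-c|=1$. This $h$ would be constant by the maximum principle, a contradiction.

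Choose an open neighbourhood $U$ of $K$ on which $|\zeta|^2\le1/\max(\gamma,\vartheta)$. Only finitely many of the sets $\overline U^{\,j}\Lambda_j$ can then meet $Q$. After shrinking $U$, we may assume that $Q\cap\Sigma(\overline U)=\emptyset$. Let
\[
E=H^\infty(U)\,\widehat\otimes\,G
\]
be the projective tensor product. An element $w\in E$ defines a $G$-valued holomorphic function of $\zeta\in U$. We denote by $w_p\in G$ the coefficient of $\zeta^{p-1}$ in its Taylor series at $0$. Put $Z_a=\zeta\otimes T_{a*}$, so that $\|Z_a\|\le\sqrt\vartheta$, and define on $\cO\times E$
\[
S_a(x,w)=\big(T_ax,\;Z_aw+\delta_{T_ax}-\delta_{T_ax_*}\big),\qquad
P_a^\eta(x,w)=P_a(x)-\sum_{p=1}^D\eta_p\langle w_p,P_a\rangle.
\]
Fix $R$ with $\sqrt\vartheta R+2<R$. The maps $S_a$ preserve $\mathbb B=\cO\times\{\|w\|<R\}$.

These weights have two useful properties. First, the functionals $\varrho_p=\delta_x-w_p$ satisfy
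\begin{equation}\label{eq:rho}
\varrho_1\circ S_a=\delta_{T_ax_*},\qquad
\varrho_{p+1}\circ S_a=T_{a*}\varrho_p,\qquad
P_a^\eta=\sum_p\eta_p\langle\varrho_p,P_a\rangle.
\end{equation}
For $\omega\in\cA^D$ write $S_\omega=S_{\omega_1}\circ\dots\circ S_{\omega_D}$. Then $\varrho_p\circ S_\omega=\delta_{x^{(p)}(\omega)}$ for $p\le D$, and therefore
\begin{equation}\label{eq:const}
P_a^\eta\circ S_\omega\equiv P^\eta(a\,|\,\omega).
\end{equation}

Second, let $\Gamma$ be a cycle in $U\setminus K$ with index $1$ on $K$ and index $0$ outside $U$. Cauchy's formula gives $\sum_p\eta_pw_p=\frac1{2\pi\mathrm i}\oint_\Gamma\hat\eta(1/\zeta)w(\zeta)\,d\zeta$. Hence
\begin{equation}\label{eq:eps}
\sup_{\mathbb B}|P_a^\eta-P_a|\le C\varepsilon,\qquad\text{where }\ \varepsilon=\max_{\zeta\in\Gamma}|\hat\eta(1/\zeta)|.
\end{equation}
Evaluating \eqref{eq:const} at $(x(\omega_{D+1},\omega_{D+2},\dots),0)$ shows in particular that
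\begin{equation}\label{eq:unif}
|P^\eta(a\,|\,\omega)-P_a(x(\omega))|\le C\varepsilon\quad\text{for every past }\omega.
\end{equation}

We use two operators, acting on $H^\infty(\mathbb B)$ and $H^\infty(\mathbb B;E^*)$ respectively:
\[
\cM_\eta f=\sum_aP_a^\eta\cdot f\circ S_a,\qquad
\cM_\eta'X=\sum_aP_a^\eta\cdot Z_a^*(X\circ S_a).
\]
Let $\cM$ and $\cM'$ be the same operators with the weights $P_a(x)$. By \eqref{eq:eps},
\begin{equation}\label{eq:norm}
\|\cM_\eta-\cM\|+\|\cM_\eta'-\cM'\|\le C\varepsilon.
\end{equation}

\subsection{The spectrum on the enlarged space}

We locate the spectra of $\cM$ and $\cM'$ together. Let $\cB$ be the space on which either one acts. Let $\cB_k$ be the closed invariant subspace of polynomials of degree at most $k$ in $w$, and put $\cB_{-1}=0$. Recall that an operator is invertible if it is invertible on a closed invariant subspace and on the quotient.

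\paragraph{High degrees.}
The image of $f\in\cB$ extends to $\|w\|<tR$ for some fixed $t>1$, and is bounded there by $C\|f\|$. By Cauchy's estimates, the operator induced on $\cB/\cB_k$ has norm at most $Ct^{-k}$. For large $k$ its spectrum misses $Q$.

\paragraph{A fixed degree.}
Put $n=k$ for $\cM$ and $n=k+1$ for $\cM'$. By polarization, $\cB_k/\cB_{k-1}$ is the space of bounded $n$-linear maps $X:E^n\to\cH$ that are symmetric in the first $k$ arguments. The induced operator is
\begin{equation}\label{eq:graded}
X\mapsto\sum_aP_a\cdot X(Z_a\,\cdot\,,\dots,Z_a\,\cdot\,)\circ T_a.
\end{equation}
For $n=0$ this is $\cL$. Suppose that $n\ge1$. Since \eqref{eq:graded} commutes with symmetrization, it suffices to locate its spectrum on all $n$-linear maps.

Let $\cX_n$ be the space of bounded $n$-linear maps $G^n\to\cH$. Let $\cN_n$ act on $\cX_n$ by \eqref{eq:graded}, with $T_{a*}$ in place of $Z_a$. By the universal property of $\widehat\otimes$, a bounded $n$-linear map $E^n\to\cH$ is the same as a bounded $n$-linear map $H^\infty(U)^n\to\cX_n$. In this description \eqref{eq:graded} is a product of $n+1$ commuting operators: multiplication by $\zeta$ in each argument, and composition with $\cN_n$. Its spectrum is thus contained in $\overline U^{\,n}\cdot\operatorname{spec}\cN_n$.

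The operator $\cN_n$ is compact. Indeed, for $\|X\|\le1$ the functions $(x,g_1,\dots,g_n)\mapsto X(g_1,\dots,g_n)(x)$ are bounded and equicontinuous when $x\in\cO'$ and the $g_i$ range over the relatively compact image of the unit ball under $T_{a*}$. So the Arzel\`a--Ascoli theorem applies.

Now suppose that $\cN_nX=\lambda X$, with $\lambda\ne0$ and $X\ne0$. The holomorphic function
\[
h(x;x_1,\dots,x_n)=X(\delta_{x_1}-\delta_x,\dots,\delta_{x_n}-\delta_x)(x)
\]
is not identically zero, because for each $x$ the differences $\delta_{x'}-\delta_x$ span a dense subspace of $G$. It vanishes when some $x_i=x$, and satisfies
\[
\lambda h(x;x_1,\dots,x_n)=\sum_aP_a(x)\,h(T_ax;T_ax_1,\dots,T_ax_n).
\]
Expand $h$ in the variables $v_i=x_i-x$. Let $j$ be the lowest total degree that does not vanish identically in $x$; then $j\ge n$. The terms of degree $j$ satisfy the same equation with $v_i$ mapped to $T_a'(x)v_i$. So does each of their components that is homogeneous in every $v_i$. Polarizing a nonzero component gives a field $\xi\ne0$ with $\cL_j\xi=\lambda\xi$, and this equation shows that $\xi$ is bounded. Hence $\lambda\in\Lambda_j$.

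Since $1\in U$, we have $\overline U^{\,n}\subset\overline U^{\,j}$. For $n\ge1$ the spectrum of \eqref{eq:graded} therefore lies in $\Sigma(\overline U)$.

\paragraph{Perturbation.}
In a neighbourhood of $Q$, neither $\cM'$ nor the operator induced by $\cM$ on $H^\infty(\mathbb B)/\cH$ has any spectrum. In this neighbourhood, then, $\cM$ has the same spectrum as $\cL$, and their spectral projections have the same ranges. In particular the resolvent of $\cM$ has a pole of order at most $m(\lambda)$ at a resonance $\lambda\in Q$. By \eqref{eq:norm}, the Neumann series and the stability of the rank of a spectral projection, we obtain for small $\varepsilon$:
\begin{enumerate}[(P1)]
\item $\cM_\eta'$ has no spectrum in $Q$;
\item $\cM_\eta$ has exactly $m(\lambda)$ eigenvalues within $C\varepsilon^{1/m(\lambda)}$ of each resonance $\lambda\in Q$, and no other spectrum in $Q$.
\end{enumerate}

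\subsection{Back to the transition matrix}

We now show that each $\lambda\in Q$ has the same multiplicity for $L_\eta$ as for $\cM_\eta$.

\paragraph{From $L_\eta$ to $\cM_\eta$.}
Write $\cM_\eta^Df=\sum_{\omega\in\cA^D}p_\omega\cdot f\circ S_\omega$, where $p_\omega$ is the product of the $D$ successive weights. For $\phi:\cA^D\to\C$ put $\cI\phi=\sum_\omega p_\omega\,\phi(\omega)$. Equation \eqref{eq:const} gives
\begin{equation}\label{eq:inter}
\cM_\eta\cI=\cI L_\eta,\qquad(\cI\phi)\circ S_\omega\equiv L_\eta^D\phi(\omega).
\end{equation}
Since $\lambda\ne0$, the map $\cI$ sends the generalized eigenspace of $L_\eta$ injectively into that of $\cM_\eta$.

The same argument applies to the operator $L_\eta'\phi(\omega)=\sum_aP^\eta(a\,|\,\omega)Z_a^*\phi(a\omega)$ on functions $\phi:\cA^D\to E^*$, with the map $\phi\mapsto\sum_\omega p_\omega Z_{\omega_D}^*\cdots Z_{\omega_1}^*\phi(\omega)$. Every nonzero eigenvalue of $L_\eta'$ is thus an eigenvalue of $\cM_\eta'$. By (P1), $L_\eta'$ has no eigenvalue in $Q$.

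\paragraph{From $\cM_\eta$ to $L_\eta$.}
Let $f$ belong to the generalized eigenspace of $\cM_\eta$ at $\lambda$. It lies in the range of every power of $\cM_\eta$. Since the $Z_a$ contract and the weights are affine in $w$, it extends holomorphically to $\cO\times E$ and is bounded when $w$ is bounded.

We first remove the depths larger than $D$. Define $X_f\in H^\infty(\mathbb B;E^*)$ by
\[
X_f(x,w)[v]=\partial_wf(x,w)[\zeta^Dv].
\]
The weights $P_a^\eta$ are constant in the directions $\zeta^Dv$, and $Z_a$ commutes with multiplication by $\zeta^D$. Therefore $X_{\cM_\eta f}=\cM_\eta'X_f$, and (P1) forces $X_f=0$. Every $w$ has the form $\sum_{p\le D}\zeta^{p-1}w_p+\zeta^Dv$ with $v\in E$. So $f$ depends only on $x,\varrho_1,\dots,\varrho_D$.

Next we remove $x$. Let $\psi(\omega)\in\cH$ be the function of $x$ obtained from $f$ by setting $\varrho_p=\delta_{x^{(p)}(\omega)}$ for all $p\le D$. By \eqref{eq:rho}, replacing $f$ by $\cM_\eta f$ replaces $\psi(\omega)$ by
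\[
\sum_aP^\eta(a\,|\,\omega)\,\psi(a\omega)\circ T_a.
\]
Define $\iota:\cH\to E^*$ by $(\iota h)(w)=\langle w(1),h\rangle$. Its kernel consists of the constants, and $\iota(h\circ T_a)=Z_a^*\iota h$. Thus $\iota\psi$ is annihilated by a power of $L_\eta'-\lambda$, and so $\iota\psi=0$.

Each $\psi(\omega)$ is therefore a constant $\phi(\omega)$, and $\phi$ is in the generalized eigenspace of $L_\eta$ at $\lambda$. Moreover $f\circ S_\omega\equiv\phi(\omega)$, so that $\cM_\eta^Df=\cI\phi$. As $\cM_\eta^D$ is bijective on its generalized eigenspace, $\cI$ is onto.

\subsection{Convergence of the eigenvalues}

Together with (P2), this proves the main result.

\begin{theorem}\label{th:main}
Consider an analytic network. Let $K$ be a compact subset of the closed unit disc containing $0$ and $1$. Let $Q\subset\C\setminus\Sigma(K)$ be compact, with no resonance on its boundary. There are a compact set $\Gamma\subset\C\setminus K$ and constants $\varepsilon_0,C>0$ such that the following holds for every $D$ and all complex $\eta_1,\dots,\eta_D$ with sum $1$.

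If $\varepsilon=\max_{\zeta\in\Gamma}|\hat\eta(1/\zeta)|\le\varepsilon_0$, then $L_\eta$ has exactly $m(\lambda)$ eigenvalues within $C\varepsilon^{1/m(\lambda)}$ of each resonance $\lambda\in Q$, and no other eigenvalue in $Q$.
\end{theorem}

For a fixed depth we have $\hat\eta(z)=z^D$, which tends to zero only for $|z|<1$. This corresponds to taking the whole unit disc for $K$. Other weights allow much thinner sets.

\subsubsection{A law for the depth}

For $D\ge2$, let $\eta$ be the probability law on $\{1,\dots,D\}$ with tails
\begin{equation}\label{eq:law}
\sum_{i\ge p}\eta_i=p^{-\delta p}\quad(1\le p\le D),\qquad\delta=(\log D)^{-1/2}.
\end{equation}
Summation by parts gives $\hat\eta(z)=1-(1-z)\sum_{p\le D}p^{-\delta p}z^{p-1}$. Lindel\"of's theorem \cite[section 4.11]{Ha} states that $\sum_{p\ge1}p^{-\delta p}z^p\to z/(1-z)$ as $\delta\downarrow0$, locally uniformly on $\C\setminus[1,\infty)$. The terms with $p>D$ are bounded by $(|z|e^{-\sqrt{\log D}})^p$, so their sum tends to zero. Hence $\hat\eta\to0$ locally uniformly off $[1,\infty)$, and Theorem \ref{th:main} applies with $K=[0,1]$.

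\begin{corollary}\label{cor:prob}
For an analytic network, let $\Sigma=\bigcup_{\lambda'\in\Lambda}[0,\lambda']$, and draw the depth from \eqref{eq:law}. As $D\to\infty$, exactly $m(\lambda)$ eigenvalues of the stochastic matrices $L_\eta$ converge to each $\lambda\notin\Sigma$.
\end{corollary}

Only finitely many of these segments are longer than any given $r>0$. For an isolated discrete time LIF neuron there is just one. Indeed $T_1$ is constant, so only $a=0$ contributes to $\cL_j$. The lowest Taylor term of an eigenvector at $x_*$ shows that its eigenvalue is $P_0(x_*)\gamma^i$ with $i\ge1$. Hence $\Sigma\subset[0,\gamma]$, and every negative or nonreal resonance of this neuron is recovered.

On a given $Q$ disjoint from $\Sigma$, the convergence can be made exponentially fast. Fix $D_0$ such that \eqref{eq:law} gives $\varepsilon\le1/2$, and take as depth the sum of $n$ independent draws from this law. Then $D=nD_0$ and $\varepsilon\le2^{-n}$.

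\subsubsection{Moving the segments}

A probability law satisfies $\hat\eta\ge1$ on $[1,\infty)$. To move the segments we therefore use signed or complex weights.

Suppose that $K$ is connected. The open set $\{z\in\C:1/z\notin K\}$ then has connected complement in the Riemann sphere. By Runge's theorem there are polynomials $q_n\to1/(1-z)$ locally uniformly on it. The polynomials $\hat\eta(z)=z\big(1-(1-z)q_n(z)\big)$ define weights with sum $1$ for which $\varepsilon\to0$. If $K$ is symmetric about the real axis, they can be taken real. By \eqref{eq:unif}, the matrices $L_\eta$ are then eventually stochastic.

Take first for $K$ the union of two conjugate circular arcs from $0$ to $1$. Two such sets meet only at $0$ and $1$, so a point outside $\Lambda_1$ lies in $K\Lambda_1$ for only finitely many of them. As the arcs flatten, $\bigcup_{j\ge2}K^j\Lambda_j$ is contained in any given neighbourhood of $\bigcup_{j\ge2}[0,1]\Lambda_j$.

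Take next a spiral $K=\{0\}\cup\{t^{1+\mathrm i\varphi}:0<t\le1\}$ with $\varphi$ real, for which $K^j=K$. A nonzero ratio $\lambda/\lambda'\ne1$ lies on it for at most countably many $\varphi$. So we can choose $\varphi$ such that $K\Lambda$ contains no resonance outside $\Lambda$. These two choices give the following.

\begin{corollary}\label{cor:signed}
Consider an analytic network.
\begin{enumerate}[(a)]
\item Given finitely many resonances outside $\Lambda_1\cup\bigcup_{j\ge2}[0,1]\Lambda_j$, there is a sequence of real weights for which the matrices $L_\eta$ are stochastic and exactly $m(\lambda)$ eigenvalues converge to each of these resonances $\lambda$.
\item There is a sequence of complex weights for which exactly $m(\lambda)$ eigenvalues of $L_\eta$ converge to every resonance $\lambda\notin\Lambda$.
\end{enumerate}
\end{corollary}

\section{An example: antiresonances in the mean-field gIF model}\label{sec:mf}

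We now turn to the fixed depth, in the model for which \cite[section 4.8]{CAC} writes the Markov approximation explicitly.

\subsection{The model and its susceptibility}

Neurons fire independently given the past, neuron $k$ with probability $F_k=\Pi(\theta_k-u_k)$, where
\begin{equation}\label{eq:mf}
u=\sum_{p\ge1}\sum_{l=0}^q\gamma_l^p\,W_l\,\omega_p,\qquad1>\gamma=\gamma_0>\gamma_1>\dots>\gamma_q>0.
\end{equation}
The $W_l$ are real $N\times N$ matrices, and \textit{we assume that $\det W_0\ne0$}. In \cite{CAC} the kernel from $j$ to $k$ is proportional to $e^{-p/\tau_{kj}}-e^{-p/\tau_{d,k}}$ when these two time constants differ. Our assumption holds, for instance, if the synaptic weight matrix is invertible and the synapses share a time constant larger than all the $\tau_{d,k}$.

This is an analytic network with state $x=(x_0,\dots,x_q)\in(\C^N)^{q+1}$ and
\[
T_ax=\big(\gamma_l(x_l+a)\big)_l,\qquad u=\sum_lW_lx_l,\qquad x_*=0.
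\]
For $\cO$ we take a polydisc of radius $R_0$, with $\gamma(R_0+2)<R_0$. For a multi-index $\nu=(\nu_{l,j})$ write $\gamma^\nu=\prod_{l,j}\gamma_l^{\nu_{l,j}}$. Since $T_a'$ is diagonal and independent of $a$ and $x$, the nonzero elements of $\Lambda_j$ are the numbers $\gamma^\nu\lambda$ with $|\nu|=j$ and $\lambda$ a resonance. Thus
\begin{equation}\label{eq:mfshadow}
\Sigma=\bigcup_{\lambda\text{ resonance}}[0,\gamma\lambda].
\end{equation}
In this model the random depth \eqref{eq:law} recovers the least damped resonance at every frequency, and no nonzero limit of eigenvalues has a spurious frequency.

We add the stimulus to $u$, that is, we measure it after membrane filtering. Let $\cL^{[j]}h=\sum_a(\partial P_a/\partial u_j)\,h\circ T_a$. Differentiating the firing probabilities with respect to the stimulus gives $(\chi_0)_{kj}=\mu(\partial F_k/\partial u_j)$, and $(\chi_t)_{kj}=\mu(\cL^{[j]}\cL^{t-1}F_k)$ for $t\ge1$. This is the linear response formula of \cite{CAC} for firing rates. Summing over $t$,
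\begin{equation}\label{eq:chi}
\chi_{kj}(z)=\mu(\partial F_k/\partial u_j)+z\,\mu(\cL^{[j]}h_k),\qquad h_k=(1-z\cL)^{-1}F_k.
\end{equation}
So $\chi$ is meromorphic in $\C$. Its determinant is not identically zero, because $\chi(0)$ is diagonal with positive entries.

Write $\partial_j=\partial/\partial x_{0,j}$. Then $\partial_j\cL h=\gamma\cL\partial_jh+\sum_i(W_0)_{ij}\cL^{[i]}h$. Differentiating $h_k=F_k+z\cL h_k$ and integrating against $\mu$, we find
\begin{equation}\label{eq:M}
M(z):=\big[\mu(\partial_jh_k)\big]_{k,j}=\frac{\chi(z)W_0}{1-\gamma z}.
\end{equation}

\subsection{Truncation as a delayed feedback}\label{sec:delay}

Put $\epsilon(b)=(\gamma_l^{D+1}b)_l$ for $b\in\cA$. The truncated state satisfies $x^{(D)}(a\omega)=T_ax^{(D)}(\omega)-\epsilon(\omega_D)$. Forgetting a spike thus amounts to feeding it back after $D$ steps, with a small negative gain. Accordingly we define
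\[
\tL f(x,\omega)=\sum_aP_a(x)\,f\big(T_ax-\epsilon(\omega_D),\,a\omega\big),
\]
a compact operator on the functions from $\cA^D$ to $\cH$.

The difference $y=x-x^{(D)}(\omega)$ evolves by $y_l\mapsto\gamma_ly_l$. Hence the functions that vanish to order at least $n$ at $y=0$, for every $\omega$, form an invariant subspace of finite codimension. Modulo higher orders, $\tL$ sends $\phi(\omega)y^\nu$ to $\gamma^\nu L_D\phi(\omega)y^\nu$. These subspaces have zero intersection, so a finite-dimensional generalized eigenspace meets them trivially for large $n$. Therefore \textit{the nonzero eigenvalues of $\tL$ are the numbers $\gamma^\nu\lambda'$, with multiplicity, where $\nu$ runs over all multi-indices and $\lambda'$ over the nonzero eigenvalues of $L_D$.}

We expand $f=\sum_\beta f_\beta(x)\,\omega^\beta$ in the monomials used in \cite{CAC}. Here $\beta\in\cA^D$, and $\omega^\beta=\prod_{p,j}\omega_{p,j}^{\beta_{p,j}}$ has degree $|\beta|$. Let $\Delta_jh(x)=h(x-\epsilon(\mathbf e_j))-h(x)$, where $\mathbf e_j$ is the $j$-th unit vector, and let $\Delta^b=\prod_j\Delta_j^{b_j}$. Then
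\begin{equation}\label{eq:mono}
\tL(h\,\omega^\beta)=\sum_{b\in\cA}\Big(\sum_aa^{\beta_1}P_a\cdot(\Delta^bh)\circ T_a\Big)\,\omega^{(\beta_2,\dots,\beta_D,b)}.
\end{equation}
By Cauchy's estimates the bracket has norm at most $C\gamma^{D|b|}\|h\|$. Write $\tL=A+B$, where $A$ keeps only the terms with $\beta_1=b=0$. Thus $A$ applies $\cL$ to the coefficient and shifts the monomial if $\beta_1=0$, and gives zero otherwise.

\subsection{The characteristic equation}

Put $\kappa=\max(\gamma,|\lambda_2|)$ and fix $r\in(\gamma\kappa,\gamma)$. Choose $\kappa_1\in(\kappa,1)$ and $\rho\in(\gamma,\kappa_1)$ with $\rho\kappa_1<r$. On $\cH$ we use the equivalent norm
\[
\|h\|_*=|\mu(h)|+\sup_{n\ge0}\kappa_1^{-n}\|\cL^n(h-\mu(h))\|.
\]
For this norm $\cL$ has norm $1$, and norm at most $\kappa_1$ on $\ker\mu$. Set
\[
s=(\gamma/\rho)^{D/2},\qquad\|f\|=\sum_\beta\|f_\beta\|_*\prod_{p=1}^D(s\rho^p)^{-|\beta_p|}.
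\]
The term $b$ of \eqref{eq:mono} multiplies the weight of the monomial by $\rho^{|\beta|}s^{|\beta_1|}(s\rho^D)^{-|b|}$. Since $\gamma^D=s^2\rho^D$, it multiplies the norm by at most $Cs^{|\beta_1|+|b|}$. Consequently $\|B\|\le Cs$, with $C$ independent of $D$.

Let $\cZ$ be the span of the $ND$ functions $\omega_{p,j}$. Let $\cY$ be the space of $f$ with $\mu(f_\beta)=0$ whenever $|\beta|=1$. These subspaces are complementary and $A$-invariant, and the projections $\mathsf p_\cZ,\mathsf p_\cY$ have norm $1$. On $\cZ$, the operator $A$ is nilpotent. On $\cY$, it is the direct sum of $\cL$ in degree zero and an operator of norm at most $\max(\rho\kappa_1,\rho^2)<r$.

We have $\tL\omega_{p,j}=\omega_{p-1,j}$ for $p\ge2$, and $\tL\omega_{1,j}=F_j$. Let $\ell_j(f)$ be the $\mu$-average of the coefficient of $\omega_{1,j}$ in $f$. Then
\[
\tL=H+\sum_jF_j\,\ell_j,\qquad H=A+B\,\mathsf p_\cY.
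\]
The operator $H$ is block triangular, with diagonal blocks $A|_\cZ$ and $(A+\mathsf p_\cY B)|_\cY$. Away from the resonances, the resolvent of $A|_\cY$ is bounded in $|\lambda|>r$, uniformly in $D$. Since $s\to0$, exactly $m(\lambda)$ eigenvalues of $H$ converge to each $\lambda$ with $|\lambda|>r$.

The Weinstein--Aronszajn formula \cite[section IV.6]{Kato} states that the multiplicity of $1/z$ for $\tL$, minus its multiplicity for $H$, is the order at $z$ of the meromorphic function
\[
\Phi_D(z)=\det\big[\delta_{kj}-z\,\ell_j\big((1-zH)^{-1}F_k\big)\big]_{k,j}.
\]
Here, and below, poles have negative order.

Let $z$ range over a compact subset of $\{|z|<1/r\}$ containing no reciprocal of a resonance. For $f=(1-zH)^{-1}F_k$, the triangular form gives
\[
\mathsf p_\cY f=h_k+O(s),\qquad\mathsf p_\cZ f=z(1-zA)^{-1}\mathsf p_\cZ B\,\mathsf p_\cY f.
\]
By \eqref{eq:mono} and the invariance of $\mu$,
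\[
\mathsf p_\cZ B\,\mathsf p_\cY f=\sum_j\mu(\Delta_jh_k)\,\omega_{D,j}+O(s^2),\qquad
\mu(\Delta_jh_k)=-\gamma^{D+1}\big(M_{kj}(z)+o(1)\big).
\]
The functional $\ell_j(1-zA)^{-1}$ sends $\omega_{p,i}$ to $\delta_{ij}z^{p-1}$. Its norm on $\cZ$ is
\[
\max_{p\le D}s\rho^p|z|^{p-1}\le s\max(1,|\rho z|^D)\le s^{-1}(1+|\gamma z|^D).
\]
The $O(s^2)$ term therefore contributes $o(1+|\gamma z|^D)$. We obtain, uniformly in $z$,
\begin{equation}\label{eq:Phi}
\Phi_D(z)=\det\Big(I+(\gamma z)^{D+1}M(z)+o\big(1+|\gamma z|^D\big)\Big).
\end{equation}
In view of \eqref{eq:M}, this is the precise form of \eqref{eq:char}.

\subsection{The limit of the spectrum}

Away from the reciprocals of the resonances, \eqref{eq:Phi} gives the locally uniform limits
\[
\Phi_D\to1\quad\text{for }|z|<\frac1\gamma,\qquad
(\gamma z)^{-N(D+1)}\Phi_D\to\det M\quad\text{for }\frac1\gamma<|z|<\frac1r.
\]
As $\det W_0\ne0$, the function $\det M$ is not identically zero. Apply the argument principle on a small circle around $1/\lambda$. The number of eigenvalues of $\tL$ converging to $\lambda$ is $m(\lambda)$ if $|\lambda|>\gamma$, and $m(\lambda)+\ord_{1/\lambda}\det\chi$ if $r<|\lambda|<\gamma$.

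Next take a thin annulus around $|z|=1/\gamma$. The logarithmic derivative $\Phi_D'/\Phi_D$ is $O(1)$ on its inner boundary and $N(D+1)/z+O(1)$ on its outer boundary. Integrate against $z^n$. The sum of $\lambda^{-n}$ over the eigenvalues of $\tL$ with $1/\lambda$ in the annulus is $ND+O(1)$ for $n=0$, and $O(1)$ for each $n\ge1$. By the preceding paragraph their moduli tend to $\gamma$. By Weyl's criterion their arguments become uniformly distributed.

It remains to discard the eigenvalues $\gamma^\nu\lambda'$ with $\nu\ne0$ found in section \ref{sec:delay}. They have modulus at most $\gamma$, so the count in $|\lambda|>\gamma$ holds for $L_D$. For large $D$, all eigenvalues of $L_D$ except the simple eigenvalue $1$ consequently have modulus less than $r/\gamma$. Also $\gamma^2<r$. The only eigenvalues to discard in $|\lambda|>r$ are thus the $\gamma_l>r$, each $N$ times. Since $r>\gamma\kappa$ was arbitrary, we have proved the following.

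\begin{theorem}\label{th:anti}
Consider the model \eqref{eq:mf} with $\det W_0\ne0$. Put $\kappa=\max(\gamma,|\lambda_2|)$ and
\[
\Xi(z)=\frac{\det\chi(z)}{\prod_{l=0}^q(1-\gamma_lz)^N}.
\]
As $D\to\infty$, the eigenvalues of $L_D$ behave as follows.
\begin{enumerate}[(a)]
\item If $|\lambda|>\gamma$, exactly $m(\lambda)$ of them converge to $\lambda$.
\item Every sufficiently thin annulus around $|\lambda|=\gamma$ contains $ND+O(1)$ of them. Their empirical distribution converges to the uniform law on this circle.
\item If $\gamma\kappa<|\lambda|<\gamma$, exactly $m(\lambda)+\ord_{1/\lambda}\Xi$ of them converge to $\lambda$.
\end{enumerate}
\end{theorem}

We call $\lambda$ an antiresonance if $\Xi(1/\lambda)=0$. Away from the filter constants $\gamma_l$, this just means $\det\chi(1/\lambda)=0$. In the annulus of (c), \textit{every antiresonance attracts an eigenvalue, and a simple resonance that gives a pole of $\Xi$ attracts none.} No smallness of the weights is required.

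\section{Weakly coupled networks}\label{sec:weak}

We now check that both effects occur in small networks. Take $q=0$ and $W_0=gW$, with $g$ real and small.

\subsection{Resonances to first order}

At $g=0$ the weights $P_a$ are constant, so $\partial^\nu\cL=\gamma^{|\nu|}\cL\partial^\nu$. All generalized eigenfunctions with nonzero eigenvalue are therefore polynomials. The operator multiplies the leading part of a polynomial of degree $n$ by $\gamma^n$. Hence $\gamma^n$ is a semisimple eigenvalue, whose eigenspace is identified with the homogeneous polynomials of degree $n$.

Let $c_k=-\Pi'(\theta_k)>0$. The derivative of $\cL$ in $g$ at $g=0$ does not raise degrees, and acts on leading parts as $\gamma^n\sum_kc_k(Wx)_k\partial_k$. By first order perturbation theory \cite[section II.2]{Kato}, the resonances near $\gamma^n$ are
\begin{equation}\label{eq:weak}
\gamma^n\Big(1+g\sum_i\nu_i\varpi_i+o(g)\Big),\qquad|\nu|=n,
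\end{equation}
where $\varpi_1,\dots,\varpi_N$ are the eigenvalues of $\operatorname{diag}(c_k)W$.

\subsection{One neuron: a missing resonance and a false one}

Let $N=1$, $W=1$ and $F(x)=f(gx)$, where $f(u)=\Pi(\theta-u)$. Then $f'(0)=c$ and $f''(0)=\theta c$. The resonance near $\gamma^n$ is simple and equals $\lambda^{(n)}=\gamma^n(1+ncg+O(g^2))$.

Let $\phi_n$ and $\psi_n$ be its right and left eigenvectors, analytic in $g$, with $\psi_n(\phi_n)=1$ and $\phi_n$ monic at $g=0$. We have $F=f(0)+O(g)$ and $\cL^{[1]}1=0$. So for $n\ge1$, in a fixed disc around $\gamma^n$, equation \eqref{eq:chi} gives
\begin{equation}\label{eq:polar}
\chi(1/\lambda)=c+O(g)+\frac{r_n}{\lambda-\lambda^{(n)}},\qquad r_n=\mu(\cL^{[1]}\phi_n)\,\psi_n(F),
\end{equation}
where the $O(g)$ term is holomorphic.

At $g=0$, put $\bar x=\mu(x)$. Then $T_ax-\bar x=\gamma(x-\bar x+a-f(0))$, so $\phi_1=x-\bar x$ and $\phi_2=(x-\bar x)^2+\text{const}$. Hence
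\[
\mu(\cL^{[1]}\phi_1)=c\gamma+O(g),\qquad\mu(\cL^{[1]}\phi_2)=c\gamma^2\big(1-2\Pi(\theta)\big)+O(g).
\]
Since $\psi_n(1)=0$, we have $\psi_1(F)=cg+O(g^2)$ and $\psi_2(F)=cg\,\psi_2(x)+\frac12\theta cg^2+O(g^3)$. The identity $\cL x=\gamma x+\gamma F$ gives $(\lambda^{(2)}-\gamma)\psi_2(x)=\gamma\psi_2(F)$. It follows that $\psi_2(F)=\frac12\theta cg^2+O(g^3)$.

\paragraph{Self-inhibition.}
For small $g<0$, the leading nontrivial resonance $\lambda^{(1)}$ lies in $(\gamma^2,\gamma)$, and $\kappa=\gamma$. Since $r_1\ne0$, it gives a pole of $\chi$ and sets the decay rate of the response. By Theorem \ref{th:anti}, no eigenvalue of $L_D$ approaches it, and the modulus of the second eigenvalue tends to $\gamma$. The truncated chains overestimate the relaxation time even in the limit $D\to\infty$.

\paragraph{Self-excitation.}
Let $g>0$ be small and $\theta\ne0$. Then $r_2\ne0$, and \eqref{eq:polar} has a simple zero at
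\[
\lambda^\circ=\lambda^{(2)}-\tfrac12\gamma^2c\,\theta\big(1-2\Pi(\theta)\big)g^2+O(g^3)\ne\lambda^{(2)}.
\]
Both numbers exceed $\gamma\kappa=\gamma^2(1+cg+O(g^2))$. So one eigenvalue of $L_D$ converges to $\lambda^\circ$, which is not a resonance, and none converges to $\lambda^{(2)}$.

In both cases the missing resonance lies outside $\Lambda_1$ and has modulus greater than $\gamma^2$. It is therefore recovered by the stochastic matrices of Corollary \ref{cor:signed}(a).

\subsection{Two neurons: harmonics of small modulus}

Take an excitatory and an inhibitory neuron with equal thresholds and $W=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, so that $\varpi=\pm\mathrm ic$. Fix $n\ge1$ and let $g>0$ be small, depending on $n$. By \eqref{eq:weak}, there is a resonance of modulus close to $\gamma^n$ and argument $ncg+o(g)$.

A segment $[0,\gamma\lambda]$ of \eqref{eq:mfshadow} can reach this modulus only if $\lambda$ is close to $\gamma^{n'}$ with $n'<n$. Such a $\lambda$ has $|\arg\lambda|\le(n-1)cg+o(g)$. Our resonance thus lies outside $\Sigma$, and the chains with depth law \eqref{eq:law} recover it. In this sense they reach arbitrarily far inside the disc $|\lambda|\le\gamma$.

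\section{Discussion}

An eigenvalue that is isolated and settles as the memory depth grows would normally be accepted as a mode of the network. Theorem \ref{th:anti} shows that this test can fail, since such an eigenvalue may mark a frequency at which the network does not respond. Theorem \ref{th:main} shows that the failure depends on how the memory is cut: suitable averages of the same truncations have the correct spectrum off a set of zero area. Neither result questions the use of truncated chains in \cite{CAC} to compute the response at real frequencies, $|z|=1$.

\paragraph{The excluded segments.}
We have not determined the limit of the spectrum on $\Sigma$. Some exclusion is necessary. If all the $W_l$ vanish in \eqref{eq:mf}, the numbers $\gamma^\nu$ are resonances of the state, but the spikes are independent and $1$ is the only nonzero eigenvalue of any $L_\eta$.

\paragraph{Beyond the first annulus.}
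Theorem \ref{th:anti} is limited to the mean-field model and to $|\lambda|>\gamma\kappa$. The form of \eqref{eq:shadow} suggests further circles of eigenvalues at the radii $|\lambda'|$, $\lambda'\in\Lambda$. We do not prove this.

\paragraph{Cost.}
The matrices have size $2^{ND}$, and the depth needed to reach a given resonance may be large. When the analytic state is known and has low dimension, interpolation \cite{BS} is the natural numerical method. Our results concern what the spectrum of a Markov model of the spike train represents.

\paragraph{Other systems.}
The proof of Theorem \ref{th:main} does not use property (b) of the definition, or the form of the finite alphabet. It applies to any finite family of holomorphic contractions satisfying (a), with bounded holomorphic weights. This includes the inverse branches of a real-analytic, uniformly expanding interval map with finitely many full branches, for which the approximating weights are constant on cylinders.

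\section*{List of Abbreviations}

\textbf{LIF}\quad leaky Integrate-and-Fire\\
\textbf{gIF}\quad generalized Integrate-and-Fire

\begin{thebibliography}{99}
\bibitem{AC} J. Aguilar and J. M. Combes, A class of analytic perturbations for one-body Schr\"odinger Hamiltonians, \textit{Comm. Math. Phys.} 22 (1971), 269--279.
\bibitem{BH} V. Baladi and M. Holschneider, Approximation of nonessential spectrum of transfer operators, \textit{Nonlinearity} 12 (1999), 525--538.
\bibitem{BIS} V. Baladi, S. Isola and B. Schmitt, Transfer operator for piecewise affine approximations of interval maps, \textit{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 62 (1995), 251--265.
\bibitem{BS} O. F. Bandtlow and J. Slipantschuk, Lagrange approximation of transfer operators associated with holomorphic data, preprint (2020).
\bibitem{BKW} S. Beraha, J. Kahane and N. J. Weiss, Limits of zeroes of recursively defined polynomials, \textit{Proc. Natl. Acad. Sci. USA} 72 (1975), 4209.
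\bibitem{Ce11} B. Cessac, Statistics of spike trains in conductance-based neural networks: rigorous results, \textit{J. Math. Neurosci.} 1 (2011), 8.
\bibitem{Ce19} B. Cessac, Linear response in neuronal networks: from neurons dynamics to collective response, arXiv:1905.13424.
\bibitem{CAC} B. Cessac, I. Ampuero and R. Cofr\'e, Linear response for spiking neuronal networks with unbounded memory, arXiv:1704.05344.
\bibitem{DI} E. B. Davies and P. A. Incani, Spectral properties of matrices associated with some directed graphs, arXiv:0802.1477.
\bibitem{ES} L. Ermann and D. L. Shepelyansky, Ulam method and fractal Weyl law for Perron--Frobenius operators, \textit{Eur. Phys. J. B} 75 (2010), 299--304.
\bibitem{Ha} G. H. Hardy, \textit{Divergent Series}, Clarendon Press, 1949.
\bibitem{Ka} S. Kalikow, Random Markov processes and uniform martingales, \textit{Israel J. Math.} 71 (1990), 33--54.
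\bibitem{Kato} T. Kato, \textit{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KL} G. Keller and C. Liverani, Stability of the spectrum for transfer operators, \textit{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 28 (1999), 141--152.
\bibitem{LWY} M. Lichtner, M. Wolfrum and S. Yanchuk, The spectrum of delay differential equations with large delay, \textit{SIAM J. Math. Anal.} 43 (2011), 788--802.
\bibitem{Mu} J. Mujica, Linearization of bounded holomorphic mappings on Banach spaces, \textit{Trans. Amer. Math. Soc.} 324 (1991), 867--887.
\bibitem{PP} W. Parry and M. Pollicott, \textit{Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics}, Ast\'erisque 187--188, 1990.
\bibitem{Po} M. Pollicott, Meromorphic extensions of generalised zeta functions, \textit{Invent. Math.} 85 (1986), 147--164.
\bibitem{RD} M. Rudolph and A. Destexhe, Analytical integrate-and-fire neuron models with conductance-based dynamics for event-driven simulation strategies, \textit{Neural Comput.} 18 (2006), 2146--2210.
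\bibitem{Ru} D. Ruelle, Zeta-functions for expanding maps and Anosov flows, \textit{Invent. Math.} 34 (1976), 231--242.
\end{thebibliography}

\end{document}
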